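# A SHORT PROOF OF THE REGRET LOWER BOUNDS FOR MEAN-VARIANCE BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vakili and Zhao showed that, under the mean-variance of observations, regret in a multi-armed bandit is at least of order $\log T/\Delta^2$ asymptotically and of order $T^{2/3}$ at a finite horizon. We derive both bounds from one dichotomy by choosing a threshold in two ways. The tools are the Cauchy–Schwarz inequality and the orthogonality of martingale increments. No concentration inequality, stopping-time estimate or Kullback–Leibler (KL) divergence is needed. The proof covers every risk tolerance, gap and number of arms $K$, uses bounded rewards, and has absolute constants. It also supplies factors $K-1$ and $(K-1)^{1/3}$ in the two bounds.

***Index Terms*—** Multi-armed bandit, mean-variance, regret lower bound, change of measure.

## 1. INTRODUCTION

### 1.1. The Risk-Neutral MAB

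In a multi-armed bandit (MAB), a player samples one of $K$ unknown distributions in each of $T$ rounds. When the goal is expected reward, a play of an inferior arm costs only its gap from the best arm. Arms that are hard to rank are therefore cheap to explore. The resulting lower bounds on regret have order $\log T$ for a fixed model [1] and $\sqrt{KT}$ in the worst case [2].

### 1.2. Risk-Averse MAB

When the player also pays for the empirical variance of the rewards, mixing arms with different means is costly even if their mean-variances nearly agree. The main theorem of Vakili and Zhao [3, Theorem 1] quantifies this effect. It gives the lower bounds $c\log T/\Delta^2$ and $cT^{2/3}$, where $\Delta$ is the gap in mean-variance.

We prove this theorem by asking whether the policy usually plays each inferior arm more than $x$ times. If it does, it pays order $x$ per arm for mixing. If it does not, then in a nearby model it neglects the best arm with probability at least $e^{-\Delta^2x}/4$, at a cost of order $\Delta T$. The two bounds correspond to $x$ of order $\log T/\Delta^2$ and of order $1/\Delta^2$.

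### 1.3. Related Work

Sani, Lazaric and Munos [4] formulated the stochastic problem, identified the cost of mixing arms, and asked whether the rate $T^{2/3}$ is optimal. The lower bounds are stated without proof in [3].

The closest work, and the only earlier proof known to us, is the journal version [5]. Its analysis starts from an exact regret expression that couples play counts with sample means, and it includes a sub-Gaussian estimate for stopped sample means. Its model-specific bound follows [1] and controls a log-likelihood ratio by the law of large numbers or a Chernoff bound. Its $T^{2/3}$ bound uses a separate KL testing argument of the kind found in [6]. Here, one pathwise inequality handles the sample means, and one second-moment computation replaces both testing arguments. We do not pursue the KL constants that [5] gives for parametric families, which are not part of the theorem in [3].

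Several ingredients have earlier sources, although all are proved below. Identity (3) is a form of [5, Lemma 2], and an additive term like our constant $C$ occurs in [5, Theorem 1]. Nearly tied arms with separated means are used in [4, 5, 7], and improving one arm at a time goes back to [1, 2]. Lemma 1 is the classical $\chi^2$ change of measure, which Huang, Lyu, Zhu and Huang [8, Section 4.1.1] apply in this truncated form to a different bandit problem.

## 2. PRELIMINARIES

A model $\mathcal F=(f_1,\dots,f_K)$, with $K\ge2$, lists the reward distributions of the arms. At time $t$, a policy $\pi$ selects an arm $\pi(t)$ on the basis of the past and receives a fresh sample $X_t$ from $f_{\pi(t)}$. The policy may be randomized and may know the horizon $T$.

### 2.1. Notations and Assumptions

Fix a risk tolerance $\rho>0$. Arm $i$ has mean $\mu_i$, finite variance $\sigma_i^2$, and mean-variance $\xi_i=\sigma_i^2-\rho\mu_i$. Let $*$ be an arm minimizing $\xi_i$, and put
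$$\Delta_i=\xi_i-\xi_*,\qquad \Gamma_i=\mu_i-\mu_*,$$
$$\Delta=\min_{i\ne *}\Delta_i,\qquad \gamma=\min_{i\ne*}|\Gamma_i|,\qquad \Gamma=\max_i|\Gamma_i|.$$
Let $\tau_i$ count the plays of arm $i$ in the $T$ rounds, and let $W=T-\tau_*$ count the plays of inferior arms.

The models admitted in [3] are those in which the squared deviations of the rewards are light-tailed. They include all models with bounded rewards.

### 2.2. A Change of Measure

**Lemma 1.** *Let two models, with laws $\mathbb P$ and $\mathbb P'$, differ only in arm $i$, whose distribution is $f$ in the first and $g$ in the second. Suppose that $f\ll g$ and $\int(df/dg)^2\,dg\le e^{\kappa}$, where $\kappa\ge0$. Then, for every policy and every real $x\ge0$,*
$$\mathbb P[\tau_i\le x]^2\le e^{\kappa x}\,\mathbb P'[\tau_i\le x].$$

*Proof.* Draw in advance the policy's random seed and a list of i.i.d. rewards for each arm. Each play reads the next entry of the chosen list. Let $n=\lfloor x\rfloor$.

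The event $A=\{\tau_i\le x\}$ says that the policy does not request entry $n+1$ of list $i$ by time $T$. It is therefore determined by the seed, the other lists, and the first $n$ entries $Y_1,\dots,Y_n$ of list $i$. The likelihood ratio of these data is $L=\prod_{s\le n}(df/dg)(Y_s)$. By Cauchy–Schwarz and independence,
$$\mathbb P[A]^2=\mathbb E'[L\mathbf 1_A]^2\le\mathbb E'[L^2]\,\mathbb P'[A]\le e^{\kappa n}\,\mathbb P'[A].\qquad\blacksquare$$

## 3. MEAN-VARIANCE OF OBSERVATIONS

With $\overline X=\frac1T\sum_{t=1}^TX_t$, the regret of $\pi$ in the model $\mathcal F$ is
$$R_\pi(T;\mathcal F)=\mathbb E\sum_{t=1}^T\big[(X_t-\overline X)^2-\rho X_t\big]-T\xi_*.\tag{1}$$
This is $R^{(1)}_\pi(T)$ of [3]. The coefficient $-\rho$ is missing from equation (7) there and is restored here, as in [5].

Always playing $*$ has expected cost $T\xi_*-\sigma_*^2\le T\xi_*$. Lower bounds on (1) thus also hold for the two benchmarks of [5], namely the best single-arm policy and the best policy under a known model.

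**Lemma 2.** *Suppose $\Delta>0$, and let $C=(1+2\Gamma^2/\Delta)\max_i\sigma_i^2$. Every policy satisfies*
$$R_\pi(T;\mathcal F)+C\ \ge\ \mathbb E\Big[\frac{\Delta W}{2}+\gamma^2W\Big(1-\frac WT\Big)\Big].\tag{2}$$

*Proof.* Put
$$D=\sum_t\Gamma_{\pi(t)},\qquad Q=\sum_t\Gamma_{\pi(t)}^2,\qquad M=\sum_t(X_t-\mu_{\pi(t)}).$$
Then $\sum_t(X_t-\overline X)^2=\sum_t(X_t-\mu_*)^2-(D+M)^2/T$. Given the past and $\pi(t)$, the mean of $(X_t-\mu_*)^2-\rho X_t$ is $\xi_{\pi(t)}+\Gamma_{\pi(t)}^2$. Hence
$$R_\pi(T;\mathcal F)=\mathbb E\Big[\sum_t\Delta_{\pi(t)}+Q-\frac{(D+M)^2}{T}\Big].\tag{3}$$
The sum $D$ has at most $W$ nonzero terms, so
$$D^2\le WQ,\qquad 2DM\le2\Gamma W|M|\le\frac{\Delta W^2}{2}+\frac{2\Gamma^2M^2}{\Delta}.$$
Since $\sum_t\Delta_{\pi(t)}\ge\Delta W$ and $W^2\le TW$, the bracket in (3) is at least
$$\frac{\Delta W}{2}+Q\Big(1-\frac WT\Big)-\Big(1+\frac{2\Gamma^2}{\Delta}\Big)\frac{M^2}{T}.$$
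Finally, $Q\ge\gamma^2W$, and $\mathbb EM^2\le T\max_i\sigma_i^2$ because $M$ is a sum of martingale differences. $\blacksquare$

### 3.1. Lower Bounds on Regret

Both bounds in [3] concern the worst case over models. The models are fixed as $T$ grows in the asymptotic bound, and they may depend on $T$ in the finite-time bound.

**Theorem 1.** *Let $K\ge2$ and $\rho>0$. For each $\Delta>0$ there are models $\mathcal F_1,\dots,\mathcal F_K$, with bounded rewards and gap exactly $\Delta$, such that the following hold for every policy $\pi$.*

*(a) (Asymptotic regret.) For all $T>T_0(K,\rho,\Delta)$,*
$$\max_iR_\pi(T;\mathcal F_i)\ge\frac{(K-1)\log T}{5\Delta^2}.\tag{4}$$
*If $\pi$ is consistent, in the sense that its regret is $O(T^\alpha)$ in each $\mathcal F_i$ for some $\alpha\in[0,1)$, then also*
$$R_\pi(T;\mathcal F_1)\ge\frac{(1-\alpha)(K-1)\log T}{5\Delta^2}\quad\text{for all large }T.\tag{5}$$

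*(b) (Finite-time regret.) For all $T>T_0(K,\rho)$, the models with $\Delta=((K-1)/T)^{1/3}$ satisfy*
$$\max_iR_\pi(T;\mathcal F_i)\ge\frac{(K-1)^{1/3}\,T^{2/3}}{30}.\tag{6}$$

*When $\Delta\le1$, all rewards have absolute value at most $1+\sqrt{3+\rho}$. In particular, the light-tail constants in (b) do not depend on $T$.*

*Proof.* **The models.** Put $v=2+\Delta$ and define three distributions.

- Let $h$ be uniform on the two points $1\pm\sqrt{v+\rho}$. It has mean $1$ and mean-variance $v$.
- Let $f_\pm$ be the symmetric distribution on $\{-\sqrt{2v},0,\sqrt{2v}\}$ with mass $(v\mp\Delta)/(2v)$ at $0$. It has mean $0$ and mean-variance $v\pm\Delta$.

These satisfy the stated bound on rewards, and
$$\sum_y\frac{f_+(y)^2}{f_-(y)}=\frac1{2v}\Big[\frac{(v-\Delta)^2}{v+\Delta}+\frac{(v+\Delta)^2}{v-\Delta}\Big]=1+\frac{\Delta^2}{1+\Delta}\le e^{\Delta^2}.\tag{7}$$

Let $\mathcal F_1=(h,f_+,\dots,f_+)$. For $i\ge2$, obtain $\mathcal F_i$ from $\mathcal F_1$ by giving arm $i$ the distribution $f_-$. In each $\mathcal F_i$, the optimal arm is $i$, the gap is $\Delta$, and $\Gamma=1$. The constant of Lemma 2 is therefore at most
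$$C_0=(1+2/\Delta)(2+2\Delta+\rho).$$
Write $\mathbb P_i$, $\mathbb E_i$ and $R_i$ for probability, expectation and regret in $\mathcal F_i$.

**The dichotomy.** We claim that, whenever $0\le(K-1)x\le\min\{1,\Delta\}\,T/2$,
$$R_1+C_0\ge\frac{(K-1)x}{2}\qquad\text{or}\qquad\max_{i\ge2}R_i+C_0\ge\frac{\Delta T}{16}\,e^{-\Delta^2x}.\tag{8}$$

Suppose first that $\mathbb P_1[\tau_i>x]\ge1/2$ for all $i\ge2$. Let $J$ be the number of arms $i\ge2$ with $\tau_i>x$. In $\mathcal F_1$ we have $\gamma=1$, so the bracket in (2) is the convex combination
$$\frac WT\cdot\frac{\Delta T}{2}+\Big(1-\frac WT\Big)\cdot W.$$
Both $\Delta T/2$ and $W$ are at least $xJ$. Thus $R_1+C_0\ge x\,\mathbb E_1J\ge(K-1)x/2$.

Otherwise, $\mathbb P_1[\tau_i\le x]>1/2$ for some $i\ge2$. Lemma 1 and (7) give $\mathbb P_i[\tau_i\le x]\ge e^{-\Delta^2x}/4$. In $\mathcal F_i$, this event forces $W\ge T-x\ge T/2$. The bracket in (2) is always nonnegative, and on this event it is at least $\Delta T/4$. This gives the second alternative.

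**Part (a).** Take $x=(1-\alpha)\log T/(2\Delta^2)$, which is admissible for large $T$. Then (8) reads
$$R_1+C_0\ge\frac{(1-\alpha)(K-1)\log T}{4\Delta^2}\qquad\text{or}\qquad\max_{i\ge2}R_i+C_0\ge\frac{\Delta}{16}\,T^{(1+\alpha)/2},$$
where $C_0$ does not depend on $T$. With $\alpha=0$, either alternative implies (4) for large $T$, uniformly over policies. If the regrets are $O(T^\alpha)$, the second alternative eventually fails, and the first gives (5).

**Part (b).** Let $T\ge K$, so that $\Delta\le1$, and take $x=1/(2\Delta^2)$. Then $(K-1)x=\Delta T/2$, so $x$ is admissible. Either alternative in (8) gives
$$\max_iR_i\ \ge\ \frac{\Delta T}{16\sqrt e}-C_0\ \ge\ \frac{(K-1)^{1/3}T^{2/3}}{27}-3(4+\rho)T^{1/3},$$
which implies (6) for large $T$. $\blacksquare$

## 4. SCOPE OF THE ASYMPTOTIC BOUND

The proof of Theorem 1 is complete. Since [3] describes the quantifiers of its asymptotic bound informally, we add two remarks on them.

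### 4.1. Arbitrary Policies

The $K$ models in (4) do not depend on $T$. Every policy therefore has one fixed model in which the bound holds for infinitely many $T$. This is the bound obtained by letting $T$ grow first, in the sense of $\limsup$, and then taking the worst model.

For a single model to work at *all* large $T$, a condition such as the consistency in (5) is necessary. To see this, let $t_0=1$ and $t_k=2^{kt_{k-1}}$, and play arm $1+(k\bmod K)$ throughout $(t_{k-1},t_k]$. In any fixed model, this arm is optimal for infinitely many $k$. For those $k$, identity (3) gives
$$R_\pi(t_k;\mathcal F)\le t_{k-1}\max_i(\Delta_i+\Gamma_i^2)=o(\log t_k).$$
The journal version [5] excludes such policies by assuming $\mathbb E\tau_i\le T^\alpha$ for $i\ne*$. By (3), that assumption implies ours.

### 4.2. Arbitrary Models

The same two lemmas give the asymptotic bound in any prescribed model, if $c$ may depend on that model. Let $\mathcal F$ be light-tailed with $\Delta>0$. Suppose that $\pi$ has regret $O(T^\alpha)$, with $0\le\alpha<1$, in every such model.

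Choose $i\ne*$ and a number $z$ with $-\rho z<\xi_*$. Replace $f_i$ by $g=pf_i+(1-p)\delta_z$, where $\delta_z$ is the point mass at $z$. The new model is light-tailed, and for small $p>0$ its unique optimal arm is $i$. Since $df_i/dg\le1/p$, Lemma 1 applies with $\kappa=\log(1/p)$.

Take $x=(1-\alpha)\log T/(2\kappa)$. Lemma 2 in the new model gives $\mathbb P'[\tau_i\le x]=O(T^{\alpha-1})$. Lemma 1 then gives $\mathbb P[\tau_i\le x]^2=O(T^{(\alpha-1)/2})\to0$. Lemma 2 in $\mathcal F$ now yields
$$R_\pi(T;\mathcal F)\ge(1-o(1))\,\frac{(1-\alpha)\Delta}{4\kappa}\,\log T.$$
This is at least $c\log T/\Delta^2$ for some $c>0$ and all large $T$.

## 5. REFERENCES

[1] T. L. Lai, H. Robbins, "Asymptotically Efficient Adaptive Allocation Rules," *Advances in Applied Mathematics*, vol. 6, no. 1, pp. 4–22, 1985.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire, "The Nonstochastic Multiarmed Bandit Problem," *SIAM Journal on Computing*, vol. 32, no. 1, pp. 48–77, 2002.

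[3] S. Vakili, Q. Zhao, "Risk-Averse Online Learning under Mean-Variance Measures," *Proc. IEEE ICASSP*, 2015.

[4] A. Sani, A. Lazaric, R. Munos, "Risk-Aversion in Multi-armed Bandits," *Advances in Neural Information Processing Systems*, 2012. arXiv:1301.1936.

[5] S. Vakili, Q. Zhao, "Risk-Averse Multi-Armed Bandit Problems under Mean-Variance Measure," *IEEE Journal of Selected Topics in Signal Processing*, vol. 10, no. 6, 2016. arXiv:1604.05257.

[6] S. Bubeck, V. Perchet, P. Rigollet, "Bounded Regret in Stochastic Multi-armed Bandits," *Proc. COLT*, 2013. arXiv:1302.1611.

[7] S. Vakili, A. Boukouvalas, Q. Zhao, "Decision Variance in Risk-Averse Online Learning," arXiv:1807.09089, 2018.

[8] R. Huang, Z. Lyu, X. Zhu, Z. Huang, "Few Batches or Little Memory, But Not Both: Simultaneous Space and Adaptivity Constraints in Stochastic Bandits," arXiv:2603.13742, 2026.
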